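\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}

\begin{document}

\title{No-Free-Lunch in the Continuum for a Single Performance Measure, with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random objective function has the No-Free-Lunch property if the law of the performance of a search algorithm does not depend on the algorithm. Alabert, Berti, Caballero and Ferrante proved that a measurable second-order process on $[0,1]$ which has this property for all performance measures and all numbers of evaluations is constant. We fix one number of evaluations and one measure, continuous or monotone, and determine exactly when a tie for that measure forces the process to be constant outside a countable set. This happens if and only if there are no two values on which the measure depends only on the first evaluation. The result rests on a lower bound, with optimal constant, for the size of the free lunch. We then prove that the same criterion holds for noisy functions when the measure is monotone and symmetric, and that it can fail for them without symmetry.
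\end{abstract}

\section{Introduction}\label{sec:intro}

The No-Free-Lunch (NFL) theorem of Wolpert and Macready \cite{WM} concerns a function drawn uniformly among all functions between two finite sets. It says that the values seen by a search algorithm that never repeats a point have a law which does not depend on the algorithm. Schumacher, Vose and Whitley \cite{SVW} and Igel and Toussaint \cite{IT} identified the sets of functions and the non-uniform laws for which this remains true.

Auger and Teytaud \cite{AT} observed that on a continuum the property conflicts with measurability. Alabert, Berti, Caballero and Ferrante \cite{ABCF} gave this conflict the form from which we start: a measurable second-order process on $[0,1]$ with the NFL property is constant (Theorem \ref{thm:ABCF} below). If measurability is given up, NFL theorems hold on arbitrary domains; see Rowe, Vose and Wright \cite{RVW} for a set-theoretic version and Lockett and Miikkulainen \cite{LM} for a probabilistic one. In the set-theoretic setting, Vose \cite{V} showed that a permutation-closed set of Borel functions contains only functions that are constant almost everywhere.

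In these results the algorithms are required to tie for \emph{every} performance measure. When such a tie fails, we learn only that some measure, possibly an artificial one, separates two algorithms. On finite sets a tie for one given measure is a weaker condition, which Griffiths and Orponen \cite{GO} related to block designs. The paper \cite{ABCF} ends by asking what remains of its theorem for one given measure, such as the best value found, and what happens when the evaluations are noisy.

We address both questions. Fix a number $m\ge2$ of evaluations and a measure $C(y_1,\dots,y_m)$. Call two different numbers $a,b$ a \emph{blind pair} if the restriction of $C$ to $\{a,b\}^m$ depends only on $y_1$. Our main result, Theorem \ref{thm:main}, states that for continuous or monotone $C$,
\begin{quote}
\emph{every measurable process with the NFL property for $C$ is constant outside a countable set if and only if $C$ has no blind pair.}
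\end{quote}
A slightly stronger condition on $C$ removes the countable set (Corollary \ref{cor:all}), and the theorem of \cite{ABCF} follows from the case $m=2$, $C=y_2$. The proof goes through Theorem \ref{thm:first}, which also applies when there are blind pairs or when the tie is only approximate. If the laws of the performances differ by at most $\Delta$ in total variation, then, for all but countably many starting points, the first evaluation decides the performance with probability at least $1-2\Delta$. The constant $2$ is optimal.

Noisy functions need another argument, because the first evaluation no longer decides anything. Theorem \ref{thm:noise} shows that the criterion is nevertheless the same for every monotone symmetric measure. If points may be evaluated repeatedly, this holds on any domain, finite or not, without measurability and without exceptional points. No moments are assumed anywhere.

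Some of the ideas have precedents. That a measurable process takes similar values at suitable distinct points underlies \cite{AT} and \cite{ABCF}, the latter using an argument of Crum \cite{Cr}. We use this fact through the classical separability of measurable processes (see \cite{HJ}), to imitate an algorithm that revisits a point. That revisiting destroys NFL on finite sets was pointed out by Marshall and Hinton \cite{MH}.

Section \ref{sec:prelim} fixes the notation and recalls three facts from probability. Section \ref{sec:main} contains the theorems, first without noise and then with it, together with examples that delimit them. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We keep the setting of \cite{ABCF}, except that the number $m\ge2$ of evaluations is fixed.

\subsection{Algorithmic concepts}

An \emph{algorithm} $A$ consists of a starting point $t_1\in[0,1]$ and Borel rules
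\[
t_k=\tau_k(y_1,\dots,y_{k-1})\in[0,1],\qquad k=2,\dots,m,
\]
where $y_j$ is the value observed at $t_j$. Unless we say that \emph{repetitions are allowed}, the points $t_1,\dots,t_m$ must be distinct. We only consider rules $\tau_k$ with finitely many values; see Remark \ref{rem:class}.

A \emph{performance measure} is a Borel function $C\colon\R^m\to\R$. We write $C_A=C(y_1,\dots,y_m)$ for the performance of $A$, and
\[
c(u):=C(u,\dots,u).
\]
The measure is \emph{monotone} if it is nondecreasing in each variable, and \emph{symmetric} if it is invariant under permutations of the variables. It is \emph{regular} if it is continuous at the point $(u,\dots,u)$ for all but countably many $u$. If $C$ is monotone, then
\begin{equation}\label{eq:sandwich}
c(\min_i y_i)\le C(y)\le c(\max_i y_i),
\end{equation}
and $c$, being nondecreasing, has at most countably many discontinuities. Hence both continuous and monotone measures are regular.

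\subsection{Probability concepts}

A process $f=\{f(t),\ t\in[0,1]\}$ on $(\Omega,\mathcal F,P)$ is \emph{measurable} if $(\omega,t)\mapsto f(t,\omega)$ is $\mathcal F\otimes\mathcal B([0,1])$-measurable. It is \emph{constant} if there is a random variable $X$ such that $f(t)=X$ a.s.\ for every $t$. It is \emph{essentially constant} if this holds for every $t$ outside a countable set.

A \emph{noisy function} is a family $K=\{K_t\}$ of random probability measures on $\R$. Given $\omega$ and the previous observations, an evaluation at $t$ returns a value with law $K_t(\omega,\cdot)$. This includes a process observed with independent additive errors, and also the noiseless case $K_t=\delta_{f(t)}$. We call $K$ measurable if $(\omega,t)\mapsto K_t(\omega,H)$ is measurable for each Borel set $H$, and essentially constant if $K_s=K_t$ a.s.\ for all $s,t$ outside a countable set.

We need three standard facts.

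\begin{itemize}
\item[(F1)] Each set of a product $\sigma$-field belongs to the $\sigma$-field generated by countably many rectangles. So, for a measurable process or noisy function, we may and do assume that $\mathcal F$ is countably generated. On a countably generated probability space, $L^2$ is separable. So is the space of random variables with values in a given separable metric space, metrised by convergence in probability.

\item[(F2)] Let $t\mapsto x_t$ map a set $T$ into a separable metric space. There is a countable $N\subset T$ such that, for $t\notin N$, every neighbourhood of $x_t$ contains $x_s$ for uncountably many $s$. Indeed, fix a countable base, and let $N$ be the union of those preimages of basic sets that are countable.

\item[(F3)] For any family $\{M_t,\ t\in T\}$ of random variables with values in $[-\infty,\infty]$, there is a countable $T'\subset T$ such that $M_t\le\sup_{e\in T'}M_e$ a.s.\ for each $t\in T$. This is the existence of the essential supremum \cite[Chapter VI]{N}.
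\end{itemize}

\section{Main results}\label{sec:main}

\begin{dfn}
The \emph{gap} of a process or noisy function with respect to $C$ is
\[
\Delta:=\sup_{A,B}\ \sup_{H\in\mathcal B(\R)}\big|P\{C_A\in H\}-P\{C_B\in H\}\big|,
\]
where $A$ and $B$ range over all algorithms. The \emph{NFL property for $C$} holds if $\Delta=0$.
\end{dfn}

\begin{remark}\label{rem:class}
Allowing arbitrary Borel rules, or random algorithms, can only increase $\Delta$. Thus every consequence of the NFL property proved below also holds under the definition of \cite{ABCF}. In the other direction, the computations in our counterexamples are valid for arbitrary Borel rules, and hence for their mixtures. The criteria below therefore do not depend on our choice of the class of algorithms.
\end{remark}

The result to be improved reads as follows.

\begin{theorem}[{\cite[Theorem 3.9 and Corollary 3.10]{ABCF}}]\label{thm:ABCF}
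A measurable second-order process on $[0,1]$ which has the NFL property for all performance measures and all numbers of evaluations is constant.
\end{theorem}

The moment condition can be removed by applying the theorem to $\arctan f$. The substantial hypothesis is the tie for all measures, and the next definition describes the obstacle to weakening it.

\begin{dfn}
Two different real numbers $a,b$ form a \emph{blind pair} of $C$ if $C(y)=c(y_1)$ for all $y\in\{a,b\}^m$.
\end{dfn}

For monotone $C$ this amounts to the two equations
\begin{equation}\label{eq:blind}
C(a,b,\dots,b)=c(a),\qquad C(b,a,\dots,a)=c(b).
\end{equation}

\begin{examples}\label{ex:measures}\leavevmode
\begin{enumerate}
\item A blind pair of a symmetric measure satisfies $c(a)=c(b)$. If the measure is also monotone, the converse follows from \eqref{eq:sandwich}. So a monotone symmetric measure has no blind pair exactly when $c$ is strictly increasing. This covers the minimum, the median, every other order statistic, the mean, and the mean of the $k$ best values.
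\item The last value $y_m$, the discounted sum $\sum_k\gamma^ky_k$ with $\gamma>0$, the area $\sum_k\min(y_1,\dots,y_k)$ under the best-so-far curve, the improvement $y_1-\min_ky_k$ and the range $\max_ky_k-\min_ky_k$ have no blind pair.
\item The first value $y_1$ and the failure indicator $\ind\{\min_ky_k>0\}$ have blind pairs.
\end{enumerate}
\end{examples}

We first show that an algorithm can spend its remaining evaluations reproducing the first value, although it may not return to the first point.

\begin{lemma}\label{lem:copy}
Let $f$ be measurable and $C$ regular. There is a countable set $N\subset[0,1]$ with the following property. For each $t\notin N$ there are distinct points $t_1,t_2,\dots\notin N\cup\{t\}$ such that, almost surely,
\[
f(t_n)\to f(t)\qquad\text{and}\qquad C\big(f(t),f(t_{n+1}),\dots,f(t_{n+m-1})\big)\to c(f(t)).
\]
These points can be chosen outside any prescribed countable set.
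\end{lemma}

\begin{proof}
Let $Z$ be the countable set of those $u$ for which $C$ is discontinuous at $(u,\dots,u)$. Consider the random variables
\[
x_t=\big(f(t),(\ind\{f(t)=u\})_{u\in Z}\big)
\]
with values in $\R\times\{0,1\}^Z$, and take $N$ from (F1) and (F2). For $t\notin N$ we can choose distinct points $t_n$, avoiding any given countable set, with $x_{t_n}\to x_t$ in probability. Passing to a subsequence, the convergence is almost sure. Where $f(t)\notin Z$, the second limit follows from continuity. Where $f(t)\in Z$, we have $f(t_n)=f(t)$ for all large $n$.
\end{proof}

\begin{theorem}\label{thm:first}
Let $f$ be measurable, $C$ regular, and $N$ the countable set of Lemma \ref{lem:copy}. Every algorithm $A$ that starts at a point $t\notin N$ satisfies
\begin{equation}\label{eq:first}
P\{C_A\ne c(f(t))\}\le2\Delta .
\end{equation}
For every $m\ge2$, the constant $2$ is the best possible.

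Moreover, the algorithms that start outside $N$ all have the same law of performance if and only if each of them satisfies $C_A=c(y_1)$ a.s.\ and the law of $c(f(t))$ is the same for all $t\notin N$.
\end{theorem}

\begin{proof}
Put $V=c(f(t))$ and $W=C_A$. Let $S_n$ be the algorithm that evaluates the points $t,t_{n+1},\dots,t_{n+m-1}$ of Lemma \ref{lem:copy}. Its performance $W_n$ tends to $V$ a.s.

Fix a Borel set $H\subset\R$. The value $V$ is known after the first evaluation, so we can define two algorithms starting at $t$ as follows. The first continues as $S_n$ if $V\in H$ and as $A$ otherwise. The second makes the opposite choice. Comparing them, we get, for every continuous $\varphi\colon\R\to[0,1]$,
\[
\E\big[(2\cdot\ind_H(V)-1)(\varphi(W_n)-\varphi(W))\big]\le\Delta .
\]
Let $n\to\infty$, and then let $\varphi$ tend to $\ind_H$ in $L^1$ of the sum of the laws of $V$ and $W$. This gives
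\[
P\{\ind_H(V)\ne\ind_H(W)\}=\E\big[(2\cdot\ind_H(V)-1)(\ind_H(V)-\ind_H(W))\big]\le\Delta .
\]
We now use the familiar random cut. Let $H$ be a union of intervals $[j2^{-k},(j+1)2^{-k})$, $j\in\mathbb Z$, each included independently with probability $1/2$. Averaging over $H$,
\[
\tfrac12P\{\lfloor2^kV\rfloor\ne\lfloor2^kW\rfloor\}\le\Delta ,
\]
and \eqref{eq:first} follows as $k\to\infty$. Only algorithms starting at $t$ have been compared, so this also proves the ``only if'' part of the last assertion. The ``if'' part is immediate.

For the optimality, take $C(y)=y_2$. Let $f$ equal $U_1$ on $[0,\frac12]$ and $U_2$ on $(\frac12,1]$, where $U_1,U_2$ are independent and uniform on $[0,1]$. Given an algorithm, let $J\subset[0,1]$ be the set of first values after which it stays in the same half. For Borel $H\subset[0,1]$, with $|\cdot|$ denoting Lebesgue measure,
\[
P\{y_2\in H\}=|H|+\big(|H\cap J|-|H|\,|J|\big).
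\]
The bracket is the covariance of two indicators, so it lies in $[-\frac14,\frac14]$, and $\Delta\le\frac12$. But an algorithm that always changes half has $y_2\ne y_1$ a.s., wherever it starts.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and let $C\colon\R^m\to\R$ be a continuous or monotone performance measure. The following are equivalent:
\begin{itemize}
\item[(i)] $C$ has no blind pair;
\item[(ii)] every measurable process with the NFL property for $C$ is essentially constant.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $a,b$ is a blind pair. Let $f$ equal $a$ on one half of $[0,1]$ and $b$ on the other, the assignment being decided by a fair coin. Every algorithm has $C_A=c(y_1)$ with $y_1$ uniform on $\{a,b\}$. So $f$ has the NFL property for $C$, and (ii) fails.

Conversely, assume (i), and let $f$ be measurable with $\Delta=0$. Take $N$ from Lemma \ref{lem:copy} and two different points $s,t\notin N$. The lemma provides disjoint sequences $(s_n)$ and $(t_n)$ of distinct points outside $N$, with $f(s_n)\to f(s)$ and $f(t_n)\to f(t)$ a.s. By Theorem \ref{thm:first}, almost surely,
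\begin{equation}\label{eq:path}
C(f(r_1),\dots,f(r_m))=c(f(r_1))
\end{equation}
for all distinct $r_1,\dots,r_m$ taken from the two sequences. Fix an $\omega$ for which all this holds, and suppose that $f(s)\neq f(t)$, say $f(s)<f(t)$.

\emph{Continuous case.} Passing to the limit in \eqref{eq:path} gives $C(y)=c(y_1)$ for all $y\in\{f(s),f(t)\}^m$, contrary to (i).

\emph{Monotone case.} For $n$ large enough,
\[
a:=\max_{1\le i<m}f(s_{n+i})\ <\ b:=\min_{1\le i<m}f(t_{n+i}).
\]
Both numbers are values of $f$ on the sequences. By monotonicity and \eqref{eq:path},
\begin{align*}
c(a)&\le C(a,b,\dots,b)\le C\big(a,f(t_{n+1}),\dots,f(t_{n+m-1})\big)=c(a),\\
c(b)&\ge C(b,a,\dots,a)\ge C\big(b,f(s_{n+1}),\dots,f(s_{n+m-1})\big)=c(b).
\end{align*}
Thus \eqref{eq:blind} holds, again contrary to (i).

Therefore $f(s)=f(t)$ a.s.\ for all $s,t\notin N$.
\end{proof}

\begin{corollary}\label{cor:all}
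Let $C$ be continuous or monotone. Suppose that for all $u\ne v$ there is $j\ge2$ such that
\[
C(u,\dots,u,v,u,\dots,u)\ne c(u),\qquad\text{with $v$ in position $j$}.
\]
Then every measurable process with the NFL property for $C$ is constant. For symmetric $C$ this condition is also necessary.
\end{corollary}

\begin{proof}
The condition excludes blind pairs, so $f(s)=X$ a.s.\ for every $s$ outside the set $N$ of the previous proof. Let $t\in N$ and $j\ge2$. Apply Theorem \ref{thm:first} to an algorithm that evaluates $t$ at step $j$ and fixed points outside $N$ at the other steps. We get $C(X,\dots,f(t),\dots,X)=c(X)$ a.s. Since this holds for every $j\ge2$, we conclude that $f(t)=X$ a.s.

If $C$ is symmetric and the condition fails for $u\ne v$, then all algorithms have performance $c(u)$ on the function equal to $v$ at $0$ and to $u$ elsewhere.
\end{proof}

The choice $m=2$, $C=y_2$ recovers Theorem \ref{thm:ABCF}. For the minimum, Theorem \ref{thm:main} applies but the corollary does not, and the exceptional set may be infinite. To see this, let $f$ be the indicator of the single point $1/\nu$, where $\nu$ takes every positive integer value with positive probability. Every algorithm finds the minimum $0$.

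\begin{examples}
The hypothesis on $C$ cannot be omitted, and equality of laws cannot be weakened to equality of means. Let $m=2$, let $\varepsilon$ be a fair random sign, and let $U$ be uniform on $[0,1)$ and independent of $\varepsilon$.
\begin{enumerate}
\item Let $C(u,v)$ be $0$ if $u=v$, be $1$ if the fractional part of $v-u$ lies in $(0,\frac12)$, and be $-1$ otherwise. There is no blind pair. Let $f(t)$ be the fractional part of $U+\varepsilon t/3$. Then $y_1$ is independent of $\varepsilon$, so $C_A=\varepsilon\sgn(t_2-t_1)$ is a fair sign for every $A$. The conclusions of Theorems \ref{thm:first} and \ref{thm:main} both fail.
\item Let $C(u,v)$ be $\max(u,v)$ if $u+v>0$ and $\min(u,v)$ otherwise. This measure is monotone and symmetric, with $c(u)=u$. Let $f=\varepsilon\ind_{[0,1/2]}$. Each algorithm has either $C_A\equiv\varepsilon$ or $C_A\equiv0$. So all have the same expected performance, although $f$ is not essentially constant.
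\end{enumerate}
\end{examples}

We turn to noisy functions. In the next three lemmas $C$ is monotone and symmetric, $n=m-2$, and $z\in\R$ is fixed. For $w\in\R^n$ put
\[
D=\{u:\ c(u)>z\},\qquad D(w)=\{u:\ C(w,u,u)>z\}.
\]
These are upper half-lines, possibly empty or equal to $\R$. We want to prove that $K_t(D)$ does not depend on $t$. The first lemma proves this for $K_t(D(w))$, where $w$ consists of observed values. The other two allow us to choose $w$ so that $D(w)$ is close to $D$. When $m=2$ the vector $w$ is empty, $D(w)=D$, and the first lemma suffices.

\begin{lemma}\label{lem:orth}
Let $K$ be a measurable noisy function with the NFL property for $C$, and let $e=(e_1,\dots,e_n)$ consist of distinct points. There is a countable set $N(z,e)$ such that for all $s,t\notin N(z,e)$, almost surely,
\begin{equation}\label{eq:Dw}
K_s(D(w))=K_t(D(w))\quad\text{for $K_{e_1}\otimes\dots\otimes K_{e_n}$-almost every $w$}.
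\end{equation}
If the NFL property holds with repetitions allowed, then \eqref{eq:Dw} holds a.s.\ for all $s,t,e_1,\dots,e_n$, distinct or not, and $K$ need not be measurable.
\end{lemma}

\begin{proof}
Consider the values obtained at fixed distinct points $t_1,\dots,t_m$. We claim that
\begin{equation}\label{eq:last}
\text{the law of $(y_1,\dots,y_{m-1},C(y))$ does not depend on $t_m$.}
\end{equation}
Let $H\subset\R^{m-1}$ be Borel. Compare the algorithm that uses these points with the one that replaces $t_m$ by $t_m'$ when $(y_1,\dots,y_{m-1})\in H$. The two agree off this event and have the same law of performance. So $P\{(y_1,\dots,y_{m-1})\in H,\ C(y)\in H'\}$ is the same for $t_m$ and $t_m'$, for every Borel $H'$. This proves \eqref{eq:last}.

Next, for all $w,u,v$,
\begin{equation}\label{eq:identity}
\begin{split}
\ind\{u\notin D(w),\ v\in D(w)\}
={}&\ind\{u\notin D(w),\ C(w,u,v)>z\}\\
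&+\ind\{v\in D(w),\ C(w,v,u)\le z\}.
\end{split}
\end{equation}
If $u\notin D(w)$ and $v\in D(w)$, exactly one term on the right equals $1$, by symmetry. If $u\in D(w)$ and $v\notin D(w)$, all terms vanish. In the other two cases all terms vanish because $C(w,u,v)=C(w,v,u)$ lies between $C(w,u,u)$ and $C(w,v,v)$.

Equip $\Omega\times\R^n$ with the probability $P(d\omega)K_{e_1}(\omega,dw_1)\cdots K_{e_n}(\omega,dw_n)$, and regard $x_t(\omega,w):=K_t(\omega,D(w))$ as a vector in the corresponding space $L^2$. Take points $p\ne q$ different from the $e_i$. Integrate \eqref{eq:identity} with respect to $K_p(du)K_q(dv)$, and then over $\Omega\times\R^n$. By \eqref{eq:last} for the points $(e,p,q)$, the first term on the right gives a number independent of $q$. By \eqref{eq:last} for $(e,q,p)$, the second gives a number independent of $p$. Thus
\[
\langle1-x_p,x_q\rangle=\alpha(p)+\beta(q)
\]
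for some functions $\alpha$ and $\beta$. Taking differences in both variables,
\begin{equation}\label{eq:orth}
\langle x_s-x_t,\ x_q-x_{q'}\rangle=0
\end{equation}
for any four distinct points $s,t,q,q'$ different from the $e_i$.

The space $L^2$ is separable by (F1). Let $N(z,e)$ consist of the $e_i$ and of the countable set given by (F2). For different $s,t\notin N(z,e)$ we can let $x_q\to x_s$ and $x_{q'}\to x_t$ in \eqref{eq:orth}. Hence $\|x_s-x_t\|^2=0$, which is \eqref{eq:Dw}. If repetitions are allowed, no points need be distinct in this argument, and we simply take $q=s$ and $q'=t$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $a\notin D$ and $b\in D$. Let $a_1,\dots,a_n\in[a,\infty)\setminus D$ and $b_1,\dots,b_n\in(-\infty,b]\cap D$, and put
\[
w^j=(b_1,\dots,b_j,a_{j+1},\dots,a_n),\qquad 0\le j\le n.
\]
Then, for some $j$, the sets $D(w^j)$ and $D$ coincide outside the open interval $(a,b)$.
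\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, $a\notin D(w^0)$ and $b\in D(w^n)$. Let $j$ be the least index with $b\in D(w^j)$. It suffices to show that $a\notin D(w^j)$, and we may assume $j\ge1$. Since $(b_j,a,a)\le(b,a_j,b)$ coordinatewise, monotonicity and symmetry give
\[
C(w^j,a,a)\le C(w^{j-1},b,b)\le z.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\{\mu_t,\ t\in T\}$ be random finite measures on $\R$. There is a countable $T_0\subset T$ such that, for each $t\in T$, the following holds almost surely: every half-line $[a,\infty)$ of positive $\mu_t$-measure has positive $\mu_e$-measure for some $e\in T_0$. The same statement holds for half-lines $(-\infty,b]$.
\end{lemma}

\begin{proof}
Let $M_t$ be the supremum of the support of $\mu_t$, with $M_t=-\infty$ if $\mu_t=0$. Take $T'$ from (F3) and put $M=\sup_{e\in T'}M_e$. Apply (F3) again, to the indicators of the events $\{M\in\R,\ \mu_t(\{M\})>0\}$, to obtain a countable set $T''$. Let $T_0=T'\cup T''$.

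Fix $t$ and discard the two null sets arising from (F3). If $\mu_t([a,\infty))>0$, then $a\le M_t\le M$. If $a<M$, then $M_e>a$ for some $e\in T'$, and this $e$ works. If $a=M$, then $\mu_t$ has an atom at $M$, and so has $\mu_e$ for some $e\in T''$. The last statement follows by reflection.
\end{proof}

We write $c_*K_t$ for the image of $K_t$ under $c$.

\begin{theorem}\label{thm:noise}
Let $m\ge2$, let $C\colon\R^m\to\R$ be a monotone symmetric performance measure, and let $K$ be a noisy function.
\begin{itemize}
\item[(a)] If $K$ is measurable and has the NFL property for $C$, then $c_*K_s=c_*K_t$ a.s.\ for all $s,t$ outside a countable set.
\item[(b)] If $K$ has the NFL property for $C$ with repetitions allowed, then $c_*K_s=c_*K_t$ a.s.\ for all $s,t$. Here the domain may be any set, and no measurability in $t$ is required.
\item[(c)] If $C$ has no blind pair, then $K_s=K_t$ a.s.\ for the same $s,t$ as in (a) and (b). Consequently, the NFL property for $C$ forces every measurable noisy function to be essentially constant if and only if $C$ has no blind pair.
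\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $z$. We apply Lemma \ref{lem:cover} $2n$ times, each time removing from $[0,1]$ the countable sets already obtained. The first $n$ times we use the restrictions of the $K_t$ to $\R\setminus D$ and half-lines $[a,\infty)$. The other $n$ times we use their restrictions to $D$ and half-lines $(-\infty,b]$. This produces pairwise disjoint countable sets $T_1,\dots,T_n$ and $T_1',\dots,T_n'$. Let $N(z)$ be the union of these sets and of all the sets $N(z,e)$, where $e$ ranges over the $n$-tuples of distinct points taken from them. It is countable.

Let $s,t\notin N(z)$. Fix an $\omega$ for which the conclusions of these applications of Lemma \ref{lem:cover} hold for $s$ and $t$, and \eqref{eq:Dw} holds for all the tuples $e$ just mentioned. Almost every $\omega$ qualifies. We show that
\begin{equation}\label{eq:goal}
K_s(D)=K_t(D).
\end{equation}
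Put $\lambda=K_s+K_t$. We may assume that both $D$ and $\R\setminus D$ have positive $\lambda$-measure, as otherwise \eqref{eq:goal} is clear. Given $\eta>0$, there are $a\notin D$ and $b\in D$ such that the sets $I=[a,\infty)\setminus D$ and $J=(-\infty,b]\cap D$ satisfy
\[
\lambda(I)>0,\qquad\lambda(J)>0,\qquad\lambda((a,b))<\eta .
\]
Indeed, let $a^*$ be the largest point in the support of the restriction of $\lambda$ to $\R\setminus D$. Take $a=a^*$ if that restriction has an atom at $a^*$, and take $a$ slightly smaller than $a^*$ otherwise. Choose $b$ symmetrically.

By the choice of $T_i$ and $T_i'$, there are $e_i\in T_i$ and $e_i'\in T_i'$ with $K_{e_i}(I)>0$ and $K_{e_i'}(J)>0$. Keeping $\omega$ fixed, draw $a_i$ from $K_{e_i}$ and $b_i$ from $K_{e_i'}$, all independently. With positive probability, all $a_i$ lie in $I$ and all $b_i$ lie in $J$. With probability one, each vector $w^j$ of Lemma \ref{lem:chain} satisfies
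\[
K_s(D(w^j))=K_t(D(w^j)),
\]
by \eqref{eq:Dw} for the tuple $(e_1',\dots,e_j',e_{j+1},\dots,e_n)$. Choose an outcome with both properties. Lemma \ref{lem:chain} then gives
\[
|K_s(D)-K_t(D)|\le\lambda((a,b))<\eta .
\]
This proves \eqref{eq:goal}. If $s$ and $t$ lie outside the countable set $\bigcup_{z\in\mathbb Q}N(z)$, then almost surely $c_*K_s$ and $c_*K_t$ agree on all half-lines $(z,\infty)$ with $z$ rational, and hence are equal.

(b) Fix any $s,t$. By Lemma \ref{lem:orth}, \eqref{eq:Dw} holds a.s.\ for all $e\in\{s,t\}^n$. Repeat the proof of \eqref{eq:goal} with $e_i,e_i'\in\{s,t\}$, which is possible because $\lambda(I)>0$ and $\lambda(J)>0$.

(c) If there is no blind pair, $c$ is strictly increasing by Examples \ref{ex:measures}. Then $K_t((u,\infty))=c_*K_t((c(u),\infty))$ for all $u$, so $c_*K_t$ determines $K_t$. If there is a blind pair, Theorem \ref{thm:main} provides a counterexample without noise.
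\end{proof}

The proof used the NFL property only through \eqref{eq:last}. This allows us to treat the usual measures that depend on the order of the evaluations.

\begin{corollary}\label{cor:order}
Let $C'$ be a performance measure. Suppose that some monotone symmetric measure $C$ without blind pairs is a Borel function of $(y_1,\dots,y_{m-1},C'(y))$. Then every measurable noisy function with the NFL property for $C'$ is essentially constant. If the property holds with repetitions allowed, then $K_s=K_t$ a.s.\ for all $s,t$, on any domain.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:last} is valid for any measure, and \eqref{eq:last} for $C'$ implies \eqref{eq:last} for $C$.
\end{proof}

This applies to the last value and to discounted sums, with $C=\sum_ky_k$. It also applies to the improvement and to the area under the best-so-far curve, with $C=\min_ky_k$. However, symmetry cannot simply be deleted from the criterion in Theorem \ref{thm:noise}(c).

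\begin{example}\label{ex:noise}
Let $m=3$ and $\sgn0=0$. Put
\[
\kappa(v)=\ind\{v\ge2\}-\ind\{v\le-2\},\qquad r(u)=\sgn(u+1)+\sgn u+\sgn(u-1),
\]
and define $C(y)=3r(y_1)+G(y)$, where
\[
G(y)=\begin{cases}
\sgn\big(\sgn y_2+\kappa(y_3)\big)&\text{if }y_1=0,\\
\ind\{y_2\ge0\}&\text{if }y_1=1,\\
\ind\{y_2>0\}&\text{if }y_1=-1,\\
\tanh y_2&\text{otherwise.}
\end{cases}
\]
The function $G$ takes values in $[-1,1]$, is nondecreasing in $y_2$ and $y_3$, and depends on $y_1$ only through the integer $r(y_1)$. So $C$ is monotone. It has no blind pair: $G(a,b,b)\ne G(a,a,a)$ whenever $a\notin\{-1,0,1\}$ and $b\neq a$, and also for $(a,b)=(0,1)$, $(0,-1)$ and $(1,-1)$.

Let $S$ be one of the intervals $[0,\frac12]$ and $(\frac12,1]$, chosen by a fair coin, and let $\varepsilon$ be an independent fair sign. Put
\[
f=\varepsilon\ind_S,\qquad K_t=\tfrac13\big(\delta_{-2}+\delta_{f(t)}+\delta_2\big).
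\]
This noisy function is measurable and not essentially constant. The law of $y_1$ does not depend on the algorithm, and neither does the conditional law of $G$ given $y_1$:
\begin{itemize}
\item If $y_1=\pm2$, nothing has been learnt about $f$, so the law of $y_2$ does not depend on $t_2$.
\item If $y_1=1$, then $f\ge0$ and $G=1$ with probability $2/3$. If $y_1=-1$, then $f\le0$ and $G=1$ with probability $1/3$.
\item If $y_1=0$, then $\varepsilon$ is still a fair sign, so $\sgn y_2$ takes the values $1$ and $-1$ with a common probability $p$. The variable $\kappa(y_3)$ is uniform on $\{-1,0,1\}$ and independent of the past. Hence $G=1$ with probability $\frac23p+\frac13(1-2p)=\frac13$, and likewise for $G=-1$.
\end{itemize}
So $K$ has the NFL property for $C$, even with repetitions allowed. By Theorem \ref{thm:main}, no such example exists for this $C$ without noise.
\end{example}

The section can be summarised as follows.
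\begin{itemize}
\item Without noise, a measurable process can have the NFL property for a regular measure only if the first evaluation decides the performance, apart from countably many starting points. For continuous or monotone measures, this forces essential constancy exactly when there is no blind pair.
\item With noise, the same criterion holds for monotone symmetric measures, but not for all monotone ones.
\end{itemize}

\section{Conclusion and open questions}\label{sec:conc}

Theorem \ref{thm:ABCF} guarantees that a non-constant model separates two algorithms for some performance measure. Our results show that, unless the model is essentially constant, both the measure and the number $m\ge2$ of evaluations can be prescribed beforehand. They also identify the continuous or monotone measures for which this is possible. The proofs that NFL implies constancy do not use the order or the topology of $[0,1]$, so they apply to any uncountable measurable space of candidate points.

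We leave two questions open.
\begin{itemize}
\item Which non-symmetric monotone measures force a noisy function to be essentially constant? Corollary \ref{cor:order} gives a sufficient condition. The absence of blind pairs is necessary, and Example \ref{ex:noise} shows that it is not sufficient.
\item Is there a quantitative form of Theorem \ref{thm:noise}, in the manner of Theorem \ref{thm:first}? One would like a sharp bound for the distance between $c_*K_s$ and $c_*K_t$ in terms of $\Delta$ and $m$.
\end{itemize}

\end{document}
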